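# A Short Convergence Proof for the Damped Conjugate Gradient Method on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ji, Manton and Moore introduced a conjugate gradient method with an explicit step-size for self-concordant functions on geodesically complete Riemannian manifolds. Their main theorem states that it converges to the minimizer whenever a minimizer exists and the Hessian is positive definite. This paper gives a short, self-contained proof under the same assumptions. The damped step never passes the minimum along its geodesic, so every iteration lowers the cost. The restarts in the algorithm all apply one continuous map, and convergence then follows by compactness. No estimate on the growth of the search directions is needed. A separate supplement shows that the theorem also holds without restarts.

**Keywords:** Self-concordant function; conjugate descent; Riemannian manifold; spacer step.

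## 1. INTRODUCTION

Self-concordance bounds the third derivative of a convex function in terms of the second, and so allows a line search to be replaced by a formula, see Nesterov [2004]. Jiang et al. [2007] carried the notion to Riemannian manifolds, where they studied a damped Newton method. To avoid the linear systems of that method, Ji et al. [2008] combined a damped step with conjugate gradient directions, following the Euclidean work of Ji et al. [2007].

The main result of Ji et al. [2008], their Theorem 5, is that this algorithm converges globally under Assumption 1 below. Its proof is omitted there, but the route is laid out. It passes through Dikin ellipsoids, uniform Hessian bounds on a sublevel set, a quantitative decrease at each step, and a recursive bound on the lengths of the search directions. This is the usual pattern for conjugate gradient methods. The coefficient in the algorithm is the conjugate descent coefficient of Fletcher [1987], whose convergence under Wolfe-type conditions is analysed by Dai and Yuan [1996] in Euclidean space and by Sato [2022] on manifolds.

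The proof given here needs none of those four estimates. It rests on two observations.

1. The cost is still non-increasing along the geodesic at the end of a damped step. This one sign keeps the iterates in the domain and makes the next direction a descent direction.
2. At a restart, the next iterate is a continuous function of the current one, and this function strictly lowers the cost away from the minimizer. Of the other steps we need only know that they do not raise the cost.

The ingredients are classical. The second observation is the spacer step argument of Zangwill [1969] and Luenberger [1984], long used for restarted conjugate gradient methods. The one-variable inequalities are those of [Nesterov, 2004, Section 4.1], and the same step-size is studied for general Euclidean descent directions by Gao and Goldfarb [2019]. The contribution is to reduce the theorem to these ingredients, each of which is proved below. The comparison above is with the route in Ji et al. [2008]; I have not seen the proofs in Ji et al. [2007] or in the related thesis Ji [2007].

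Section 2 states the assumptions and locates the minimizer. Section 3 recalls the algorithm and proves its convergence. Section 4 shows by an example that the first observation is sharp.

## 2. SELF-CONCORDANT FUNCTIONS ON RIEMANNIAN MANIFOLDS

### 2.1 Notation

Throughout, $M$ is a smooth, geodesically complete Riemannian manifold of dimension $n\ge1$, with metric $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and exponential map $\mathrm{Exp}$. The set $N\subset M$ is open and convex, meaning that any two of its points are joined by exactly one geodesic lying in $N$. For a $C^3$ function $f:N\to\mathbb R$, a point $p\in N$ and $X\in T_pM$, write

$$\nabla_X^jf(p)=\frac{d^j}{dt^j}\Big|_{t=0}f(\mathrm{Exp}_p\,tX),\qquad j=1,2,3.$$

Thus $\nabla_Xf(p)=\langle\mathrm{grad}_pf,X\rangle$, and $\nabla_X^2f(p)$ is the Hessian quadratic form. The function $f$ is *closed* if its epigraph is closed in $M\times\mathbb R$. Its sublevel sets are then closed in $M$.

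### 2.2 Self-Concordant Functions

The following is Assumption 1 of Ji et al. [2008], including their normalization of the constant, with the definition of self-concordance written out.

**Assumption 1.** The function $f:N\to\mathbb R$ is $C^3$, is closed, and attains its minimum. For all $p\in N$ and all nonzero $X\in T_pM$,

$$\nabla_X^2f(p)>0,\qquad |\nabla_X^3f(p)|\le2\big(\nabla_X^2f(p)\big)^{3/2}.\tag{1}$$

This is self-concordance along geodesics only. The stronger notion of Hirai et al. [2023] is not required.

We use (1) in the following form. Given $p\in N$ and a nonzero $X\in T_pM$, put

$$c(t)=\mathrm{Exp}_p\,tX,\qquad\varphi(t)=f(c(t)),\qquad b=\sqrt{\varphi''(0)}.$$

Applying (1) to the velocity of $c$ gives $\varphi''>0$ and $|((\varphi'')^{-1/2})'|\le1$ while $c$ is in $N$. Hence, whenever $c([0,t])\subset N$,

$$\frac1b-t\ \le\ \varphi''(t)^{-1/2}\ \le\ \frac1b+t.\tag{2}$$

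The right inequality controls the sublevel sets, and the left one will control the step.

**Proposition 1.** Under Assumption 1, $f$ has exactly one critical point $p_*$, which is its unique minimizer. The sublevel sets of $f$ are compact, and $f(q_k)\to f(p_*)$ implies $q_k\to p_*$.

*Proof.* A minimizer is a critical point, since $N$ is open. Let $p_*$ be any critical point, and let $\|X\|_*=(\nabla_X^2f(p_*))^{1/2}$, a norm on $T_{p_*}M$. Write $q\in N$ as $\mathrm{Exp}_{p_*}X$, using the geodesic that lies in $N$. If $X\ne0$, then $\varphi'(0)=0$, and (2) gives $\varphi''(t)\ge b^2/(1+bt)^2$ on $[0,1]$ with $b=\|X\|_*$. Integrating twice,

$$f(q)-f(p_*)\ \ge\ \|X\|_*-\ln(1+\|X\|_*),\tag{3}$$

which also holds for $X=0$. The right side increases strictly from $0$ to $\infty$ with $\|X\|_*$. So $p_*$ is a strict global minimizer, and there is no other critical point. Each sublevel set is closed and lies in the image of a compact ball under $\mathrm{Exp}_{p_*}$, so it is compact. Finally, $f(q)\to f(p_*)$ forces $X\to0$, and hence $q\to p_*$. ∎

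## 3. DAMPED CONJUGATE GRADIENT METHOD

For $p\in N$ and $H\in T_pM$ with $\nabla_Hf(p)<0$, the damped step-size is

$$t(p,H)=\frac{a}{b(a+b)},\qquad\text{where}\quad a=-\nabla_Hf(p),\quad b=\sqrt{\nabla_H^2f(p)}.\tag{4}$$

Ji et al. [2008] write this number as $\lambda/((1+\lambda)b)$ with $\lambda=a/b$. Their algorithm is as follows.

**Algorithm 1: Damped Conjugate Gradient Algorithm**

**step 0:** Choose $p_0\in N$, and put $H_0=G_0=-\mathrm{grad}_{p_0}f$ and $k=0$.

**step k:** Stop if $G_k=0$. Otherwise put

$$t_k=t(p_k,H_k),\qquad p_{k+1}=\mathrm{Exp}_{p_k}t_kH_k,\qquad G_{k+1}=-\mathrm{grad}_{p_{k+1}}f,$$

$$H_{k+1}=G_{k+1}+\frac{\|G_{k+1}\|^2}{\langle G_k,H_k\rangle}\,\tau H_k,\tag{5}$$

where $\tau$ is parallel transport along the geodesic just traversed. If $k+1$ is a multiple of $n-1$, *restart* by setting $H_{k+1}=G_{k+1}$ instead. Continue with step $k+1$.

One lemma is needed, saying that the step does not overshoot.

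**Lemma 2.** Let Assumption 1 hold, let $p\in N$ and $a=-\nabla_Hf(p)>0$, and put $T=t(p,H)$. Then $c(t)=\mathrm{Exp}_p\,tH$ lies in $N$ for $0\le t\le T$, and $\varphi=f\circ c$ satisfies

$$\varphi'(t)\le-a\,(1-t/T),\qquad0\le t\le T.\tag{6}$$

In particular, $\varphi(T)<\varphi(0)$ and $\varphi'(T)\le0$.

*Proof.* Note that $bT<1$. As long as $t\le T$ and $c([0,t])\subset N$, (2) gives $\varphi''(t)\le b^2/(1-bt)^2$. Integrating,

$$\varphi'(t)\le-a+\frac{b^2t}{1-bt}=-\frac{a\,(1-t/T)}{1-bt}\le-a\,(1-t/T).$$

Suppose $c$ leaves the open set $N$ for the first time at $s\le T$. By the last display, $c([0,s))$ lies in $\{q\in N:f(q)\le f(p)\}$. This set is closed in $M$, so it contains $c(s)$, a contradiction. ∎

**Theorem 3** (Ji et al. [2008], Theorem 5). Under Assumption 1, Algorithm 1 is well defined for every $p_0\in N$. It either stops at the unique minimizer $p_*$ of $f$ or generates a sequence converging to $p_*$.

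*Proof. Every step lowers the cost.* We show by induction that

$$p_k\in N,\qquad\langle G_k,H_k\rangle\ge\|G_k\|^2.\tag{7}$$

This holds for $k=0$. If it holds for $k$ and $G_k\ne0$, then $\nabla_{H_k}f(p_k)=-\langle G_k,H_k\rangle<0$. So step $k$ is defined, and Lemma 2 gives $p_{k+1}\in N$ and $f(p_{k+1})<f(p_k)$. The geodesic arrives at $p_{k+1}$ with velocity $\tau H_k$, so Lemma 2 also gives

$$\langle G_{k+1},\tau H_k\rangle=-\varphi'(t_k)\ge0.$$

The inner product of (5) with $G_{k+1}$ now yields (7) for $k+1$. At a restart the inequality in (7) is an equality. If the algorithm stops, it stops at $p_*$ by Proposition 1, so assume that it does not.

*The restarts force convergence.* For $p\in N\setminus\{p_*\}$, define

$$S(p)=\mathrm{Exp}_p\big(t(p,G)\,G\big),\qquad G=-\mathrm{grad}_pf\ne0.$$

The map $S$ is continuous by (4). By Lemma 2 it takes values in $N$ and satisfies $f(S(p))<f(p)$.

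We have $p_{k+1}=S(p_k)$ for infinitely many $k$. For $n\ge2$ this holds at every restart. For $n=1$ it holds for all $k$, since $H_k$ is a positive multiple of $G_k$ by (7), and positive rescaling of $H$ does not change $t(p,H)H$.

By compactness of $\{f\le f(p_0)\}$, there is a subsequence of these indices with $p_{k_j}\to q\in N$. Since $f(p_k)$ is decreasing, it decreases to $f(q)$. If $q\ne p_*$, then

$$f(q)=\lim_jf(p_{k_j+1})=\lim_jf(S(p_{k_j}))=f(S(q))<f(q),$$

which is absurd. Hence $f(p_k)\to f(p_*)$, and $p_k\to p_*$ by Proposition 1. ∎

This completes the proof of the main theorem. The following supplement is not used in it, and is included because the direction estimate of Ji et al. [2008], their Lemma 3, does not rely on restarts. That extra generality is recovered from (6) and (7) by a form of the same estimate and the standard summation argument of Zoutendijk [1970].

**Proposition 4.** Theorem 3 remains true if the restarts are made at an arbitrary set of indices, possibly empty.

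*Proof.* The first part of the proof of Theorem 3 is unchanged. For an infinite run it suffices to show that $p_*$ is a limit point of $(p_k)$, since then $f(p_k)$ decreases to $f(p_*)$.

Suppose it is not. Then the iterates lie in a compact subset of $N\setminus\{p_*\}$. Let $a_k=\langle G_k,H_k\rangle$ and $b_k$ be the quantities in (4) at step $k$. There are $\varepsilon,L>0$ with $\|G_k\|\ge\varepsilon$ and $b_k^2\le L\|H_k\|^2$ for all $k$.

Put $u_k=\|H_k\|^2/a_k^2$. At $k=0$ and at restarts, $u_k\le\varepsilon^{-2}$. At other steps, (5) gives $\|H_{k+1}-G_{k+1}\|^2=\|G_{k+1}\|^4u_k$, so

$$\|H_{k+1}\|^2\le2a_{k+1}+\|G_{k+1}\|^4u_k.$$

Dividing by $a_{k+1}^2$ and using (7), we get $u_{k+1}\le u_k+2\varepsilon^{-2}$. Therefore $u_k\le2(k+1)\varepsilon^{-2}$, and $b_k/a_k\le C\sqrt{k+1}$ with $C=\sqrt{2L}/\varepsilon$. Integrating (6),

$$f(p_k)-f(p_{k+1})\ge\frac{a_kt_k}{2}=\frac1{2(b_k/a_k)(1+b_k/a_k)}\ge\frac1{2C(1+C)(k+1)}.$$

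The right side is not summable, which is impossible since $f$ is bounded below. ∎

## 4. ILLUSTRATIVE EXAMPLE

Take $M=\mathbb R$, $N=(0,\infty)$ and $f(x)=x-\ln x$. Assumption 1 holds, with equality in the third-derivative bound, and $p_*=1$. At a point $x>1$ with direction $H=-1$, we have $a=1-1/x$ and $b=1/x$. Thus $T=x-1$, and the step lands exactly on the minimizer.

The conclusion $\varphi'(T)\le0$ of Lemma 2 is therefore sharp. Any longer step in this example would reverse the sign on which the induction (7) rests.

## 5. CONCLUSIONS

Under the assumptions of Ji et al. [2008], global convergence of the damped conjugate gradient method follows from the one-variable inequality (2) and a continuity argument. One side of (2) makes the sublevel sets compact, and the other prevents overshooting. The restarts then identify the limit. The growth of the search directions has to be estimated only when the restarts are removed. Rates of convergence are not addressed here.
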